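# The Exact Exponent Ratio of Evasive Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In evasive active hypothesis testing, a decision maker runs a sequential test with controlled Markovian observations, and every action also gives a measurement to an eavesdropper. Chang and Bloch gave non-matching bounds on the smallest attainable ratio between the error exponents of the two parties. We determine this ratio exactly for finite models in which every action separates all hypotheses for the decision maker and the supports of the kernels do not depend on the hypothesis. One control policy attains it under all hypotheses. Whenever the ratio is positive, the earlier lower bound is strict, and for two hypotheses so is the upper bound. For two hypotheses, positive transition probabilities, and distinct eavesdropper kernels, we find the largest error probability of the eavesdropper up to a constant factor. We also determine the ratio when the stopping rule is optimized. For memoryless observations and an optimized stopping rule, we further determine it against an eavesdropper who knows the whole model.**

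***Index Terms*—Active hypothesis testing, controlled sensing, eavesdropper, error exponent.**

## INTRODUCTION

A system that probes its environment can rarely keep the response to itself. A radar pulse or a pilot beam is useful to anyone in a position to listen, and the listener learns more the longer the probing lasts. The system does, however, decide which probes to send and when to stop, and it can use this freedom to learn faster than the listener.

Chang and Bloch [1] formalized this question as *evasive active hypothesis testing*, within the framework of sequential design of experiments [2], [3], [4]. The decision maker must keep its risk below $\bar R$ and wants the eavesdropper's error probability, roughly $\bar R^{\gamma_i}$ under hypothesis $i$, to be as large as possible. The main results of [1] are a lower and an upper bound on the optimal ratio $\gamma_i$. Our objective is to find its value.

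Other work has addressed related questions. Stochastic encryption protects a sequential test by perturbing the sensor data [5]. Policies for a finite-error version of the evasive problem are designed numerically in [6]. Covert testing hides the existence of the test rather than its outcome [7]. Guo and Bloch [8] give an achievable region for joint sensing and communication against an eavesdropper who knows all kernels. To our knowledge, the bounds of [1] have remained the best available for $\gamma_i$.

Our analysis rests on the fact that the eavesdropper's errors can be dominated by rare runs in which the test ends early. The upper bound of [1] uses only typical runs, while the lower bound controls the rare ones with Azuma's inequality. We compute their exact cost. Under assumptions (A1) and (A2) of Section II, we obtain the following.

- Theorem 1 gives $\gamma_i$ for any number of hypotheses, with no irreducibility assumption.
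- Theorem 2 gives a dual formula for strongly connected models and, under further nondegeneracy conditions, the exact order of the optimal error probability.
- Theorem 3 removes the restriction in [1] to one stopping rule.
- Theorem 4 also removes, for memoryless observations, the assumption that the eavesdropper draws no inference from the actions and the stopping time.

The tools are classical. We use the method of types [9], the counting of walks with given transition counts [10], [11], and Laplace's rule of succession as it is used in universal coding. Extremal large deviations of controlled processes were studied by Shimkin [12], and the duality in Theorem 2 is of the kind known in risk-sensitive control [13]. The stopping statistic in Theorem 3 is adapted from the tests of Hoeffding [14] and Gutman [15].

Section I fixes notation. Section II presents the model, the results, and an example. Section III contains the proofs and Section IV concludes. Three lemmas are proved in the appendices.

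## I. Notation

Logarithms are natural and $[a]^+\triangleq\max\{a,0\}$. For a vector $v$, $|v|$ is its $\ell_1$ norm, and $\langle\cdot,\cdot\rangle$ is the inner product. Relative entropy is $D(\cdot\|\cdot)$ and Chernoff information is $C(\cdot\|\cdot)$. The letter $\kappa$ denotes a positive constant that may change from line to line. It depends only on the model, as do the constants in $O(\cdot)$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

We use two standard facts. First, for positive weights $w$ on a finite set,
$$\min_V\sum_yV(y)\log\frac{V(y)}{w(y)}=-\log\sum_yw(y),\tag{1}$$
where the minimum is over distributions and is attained only at $V\propto w$. Second, $n$ independent samples from $p$ on $\mathcal Y$ have a given type $V$ with probability at least $(n+1)^{-|\mathcal Y|}e^{-nD(V\|p)}$ [9, Ch. 2]. We call this the *type bound*.

## II. Model and Results

We use the model of [1]. The hypothesis lies in $\Theta=\{0,\dots,M-1\}$, $M\ge2$, and has a prior with $\pi_{\min}\triangleq\min_i\pi_i>0$. The alphabets $\mathcal U,\mathcal Y,\mathcal Z$ are finite and $y_0\in\mathcal Y$ is fixed. At time $t$, Alice draws an action $u_t$ according to a control policy $\phi(u_t|u^{t-1},y^{t-1})$. Under hypothesis $i$, Bob observes $y_t\sim p_i^{u_t}(\cdot|y_{t-1})$ and Eve independently observes $z_t\sim q_i^{u_t}$. We assume throughout:

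- **(A1)** $0<D(p_i^u(\cdot|x)\|p_j^u(\cdot|x))<\infty$ for all $i\ne j$, $u$, and $x$.
- **(A2)** For each $u$, the support of $q_i^u$ does not depend on $i$.

Assumption (A1) is stated in [1]. Assumption (A2) is implicit there: without it, Eve may never err under some hypothesis although her Chernoff information is finite.

Bob's decision $\delta$ must satisfy
$$\sum_{l\ne k}\pi_l\,\mathbb P_l\{\delta=k\}\le\bar R\quad\text{for all }k\in\Theta.\tag{2}$$
Put $b\triangleq|\log\bar R|$ and $K\triangleq\log((M-1)\max_i\pi_i)$. The test of [1], which satisfies (2), stops at
$$\tau=\inf\Big\{n\ge1:\max_k\min_{l\ne k}\sum_{t=1}^n\log\frac{p_k^{u_t}(y_t|y_{t-1})}{p_l^{u_t}(y_t|y_{t-1})}\ge b+K\Big\}\tag{3}$$
and decides by maximum likelihood (ML). Eve's estimate $\hat\theta$ maximizes $\prod_{t\le\tau}q_j^{u_t}(z_t)$ over $j$, with ties broken uniformly. The *exponent ratio* is
$$\gamma_i\triangleq\lim_{\bar R\to0}-\frac1b\log\sup_\phi\mathbb P_i\{\hat\theta\ne i\}.\tag{4}$$

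To state the results, form a directed multigraph on $\mathcal Y$ with an edge $e=(x,u,y)$ from $x$ to $y$ whenever $p_i(e)\triangleq p_i^u(y|x)>0$. By (A1), the edge set $\mathcal E$ does not depend on $i$. A history $(u^n,y^n)$ is a walk, and $T_n(e)$ is the number of times it uses $e$. All walks start at $y_0$.

A vector $\mu\in\mathbb R_+^{\mathcal E}$ is *balanced* if its inflow equals its outflow at every vertex. Let $\mathcal F$ be the set of balanced vectors whose support is contained in the edge set of a single walk. This is a finite union of closed convex cones. If the graph is strongly connected, it contains every balanced vector.

When Bob's observations are memoryless, we merge all vertices into one. The edges are then pairs $(u,y)$, we have $\mathcal F=\mathbb R_+^{\mathcal E}$, and all proofs apply unchanged.

Write $\mu(x,u)=\sum_y\mu(x,u,y)$, $\mu(x)=\sum_u\mu(x,u)$, and $\mu_U(u)=\sum_x\mu(x,u)$. For Bob, define
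$$D_i(\mu)\triangleq\sum_{e=(x,u,y)}\mu(e)\log\frac{\mu(e)}{\mu(x,u)p_i(e)}.$$
Let $D_{(1)}(\mu)\le D_{(2)}(\mu)$ be the two smallest of these $M$ numbers, and let $\Delta\triangleq D_{(2)}-D_{(1)}$. For Eve, define for $N\in\mathbb R_+^{\mathcal U}$
$$c_{ij}^u(s)\triangleq-\log\sum_zq_i^u(z)^{1-s}q_j^u(z)^s,\qquad C_{ij}(N)\triangleq\max_{s\in[0,1]}\sum_uN(u)c_{ij}^u(s),$$
and $C_i\triangleq\min_{j\ne i}C_{ij}$. We abbreviate $C_i(\mu_U)$ to $C_i(\mu)$, and likewise for $C_{ij}$.

### A. The Exact Exponent Ratio

The *urn policy* applies Laplace's rule at each vertex. If $y_n=x$, it chooses $u_{n+1}=u$ with probability
$$\frac{T_n(x,u)+1}{T_n(x)+|\mathcal U|}.$$
It does not depend on the hypothesis, on $\bar R$, or on the values of the kernels.

*Theorem 1:* For every $i$, the limit (4) exists and
$$\gamma_i=\min_{\mu\in\mathcal F:\ \Delta(\mu)>0}\frac{D_i(\mu)+C_i(\mu)}{\Delta(\mu)}.\tag{5}$$
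For all small $\bar R$ and all $i$, every policy satisfies $\mathbb P_i\{\hat\theta\ne i\}\le b^{\kappa}\bar R^{\gamma_i}$, and the urn policy satisfies $\mathbb P_i\{\hat\theta\ne i\}\ge b^{-\kappa}\bar R^{\gamma_i}$.

In (5), $D_i$ is the cost of Bob's data following $\mu$, $C_i$ is the cost of an error by Eve, and $\Delta$ is the speed at which the test approaches its threshold. Attaining the optimum costs nothing asymptotically in expected delay.

*Corollary 1:* For any family of policies indexed by $\bar R$, there is another that attains every $\gamma_i$ and whose expected stopping time is larger by at most $O(1/b)$ under each hypothesis.

*Remark 1:* These statements concern criterion (4), which is sensitive to rare runs. They do not say that the urn policy hinders Eve in a typical run.

We now compare (5) with [1]. For a distribution $\bar q(x,u)$, let
$$\tilde D_l=\sum_{x,u}\bar q(x,u)D(p_i^u(\cdot|x)\|p_l^u(\cdot|x)),\qquad\tilde D=\min_{l\ne i}\tilde D_l,\qquad\tilde C=C_i(\bar q_U).$$
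Let $d>0$ be the maximum of $|\log(p_i(e)/p_l(e))-D(p_i^u(\cdot|x)\|p_l^u(\cdot|x))|$ over $l\ne i$ and $e=(x,u,y)\in\mathcal E$. After simplification, the bounds of [1, Ths. 1 and 2] are
$$\underline\gamma_i=\min_{\bar q}\frac{\sqrt{\tilde D^2+2\tilde Cd^2}-\tilde D}{d^2},\qquad\overline\gamma_i=\min_{\bar q\text{ stationary}}\frac{\min_{j\ne i}\sum_u\bar q_U(u)C(q_i^u\|q_j^u)}{\tilde D}.$$
The second minimum is over the steady states of stationary policies under hypothesis $i$. In our notation these are $\bar q(x,u)=\mu(x,u)$ with $\mu\in\mathcal F$, $|\mu|=1$, and $D_i(\mu)=0$.

*Corollary 2:* If $\gamma_i>0$, then $\underline\gamma_i<\gamma_i$. If in addition $M=2$, then $\gamma_i<\overline\gamma_i$.

For $j\ne i$, $k\in\Theta$, $s\in[0,1]$, $\lambda\in\mathbb R_+^{\Theta\setminus\{k\}}$, and a positive function $h$ on the vertices, define the edge weights
$$w(e)\triangleq e^{-c_{ij}^u(s)}\,p_i(e)\,\frac{h(y)}{h(x)}\prod_{l\ne k}\Big(\frac{p_k(e)}{p_l(e)}\Big)^{\lambda_l},\qquad e=(x,u,y).$$

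*Theorem 2:* (a) If the graph is strongly connected, then
$$\gamma_i=\min_{j\ne i,\ k\in\Theta}\ \max_{s,\lambda,h}\Big\{|\lambda|:\sum_yw(x,u,y)\le1\text{ for all }x,u\Big\}.\tag{6}$$

(b) Suppose that all $p_i^u(y|x)$ are positive and that $q_i^u\ne q_j^u$ for all $u$ and $j\ne i$. Suppose also that some minimizer $\mu$ in (5) has only one $l$ with $D_l(\mu)=D_{(2)}(\mu)$, which is automatic if $M=2$. Then
$$\sup_\phi\mathbb P_i\{\hat\theta\ne i\}\asymp\frac{\bar R^{\gamma_i}}{\sqrt{|\log\bar R|}}.$$

### B. Arbitrary Stopping Rules and an Informed Eavesdropper

Now let the policy, the stopping rule, and the decision rule be arbitrary functions of Bob's history and of private randomness. Call the test *admissible* if $1\le\tau<\infty$ almost surely under every hypothesis and (2) holds. Define $\gamma_i^\star$ as in (4), with the supremum over all admissible tests.

*Theorem 3:* The limit $\gamma_i^\star$ exists and
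$$\gamma_i^\star=\min\Big\{1,\ \min_{\mu\in\mathcal F\setminus\{0\}}\frac{D_i(\mu)+C_i(\mu)}{D_{(2)}(\mu)}\Big\}.\tag{7}$$
One family of tests attains it for all $i$. If $M=2$ and $\gamma_i>0$, then $\gamma_i^\star<\gamma_i$.

An *informed* Eve knows all kernels and the test, but not the private randomness. She applies the maximum a posteriori rule to $(\tau,u^\tau,z^\tau)$. Let $P_{\rm MAP}$ be her error probability averaged over the prior, and let
$$\eta\triangleq\lim_{\bar R\to0}-\frac1b\log\sup P_{\rm MAP},$$
with the supremum over admissible tests. For memoryless observations and $N\in\mathbb R_+^{\mathcal U}$, put
$$J_i(N)\triangleq\min_{\mu:\ \mu_U=N}\big\{D_i(\mu)+[1-D_{(2)}(\mu)]^+\big\},$$
$$G_{ij}(N)\triangleq\max_{s\in[0,1]}\Big\{(1-s)J_i(N)+sJ_j(N)+\sum_uN(u)c_{ij}^u(s)\Big\}.$$

*Theorem 4:* If Bob's observations are memoryless, the limit $\eta$ exists and
$$\eta=\min_{i\ne j}\ \min_{N\in\mathbb R_+^{\mathcal U}}G_{ij}(N).\tag{8}$$

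*Remark 2:* Against an informed Eve, rule (3) can reveal Bob's decision completely. Take one action, $p_0=(3/7,4/7)$, and $p_1=(6/7,1/7)$. In bits, the log-likelihood ratio moves by $-1$ or $+2$, so at time $n$ it is congruent to $-n$ modulo 3. If the threshold is $3r+3/2$ bits for an integer $r\ge0$, the test ends at $3r+2$, $3r+3$, or $-(3r+2)$. Hence $\delta=1$ exactly when $\tau\equiv2\pmod3$. This holds even if $q_0=q_1$, in which case (8) gives $\eta=0$.

### C. Numerical Example

Let $M=2$, and let action $u$ show the hypothesis to Bob and Eve through binary symmetric channels with crossover probabilities $\alpha_u\in(0,1/2)$ and $\zeta_u\in(0,1/2]$. The beam-steering example of [1] has this form.

Put $r_u=(1-\alpha_u)/\alpha_u$ and $a_u=(4\zeta_u(1-\zeta_u))^{-1/2}$. In (6), $s=1/2$ is best for every action. For $k=i$, the constraint is $(1-\alpha_u)r_u^\lambda+\alpha_ur_u^{-\lambda}\le a_u$. For $k\ne i$, it is the same with $\lambda-1$ in place of $\lambda$. Therefore
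$$\gamma_i=\min_u\frac1{\log r_u}\log\frac{a_u+\sqrt{a_u^2-4\alpha_u(1-\alpha_u)}}{2(1-\alpha_u)}.\tag{9}$$
By symmetry $J_0=J_1$, so (8) reduces to (7) and $\eta=\gamma_i^\star$. The table gives rounded values for two single-action models.

| $(\alpha,\zeta)$ | $\underline\gamma_i$ | $\gamma_i$ | $\overline\gamma_i$ | $\gamma_i^\star=\eta$ |
|---|---|---|---|---|
| $(0.2,\ 0.1)$ | 0.317 | 0.484 | 0.614 | 0.447 |
| $(0.02,\ 0.004)$ | 0.210 | 0.537 | 0.554 | 0.534 |

If both actions are available, the upper bound selects the second, whereas (9) selects the first.

Both earlier bounds can be off by unbounded factors. With one action, fixed $\zeta<1/2$, and $\alpha\to1/2$, $\gamma_i$ grows like $(1-2\alpha)^{-1}$ and $\overline\gamma_i$ like $(1-2\alpha)^{-2}$. With fixed $\alpha$ and $\zeta\to0$, $\gamma_i$ grows like $\log a$ and $\underline\gamma_i$ like $\sqrt{\log a}$.

## III. Proofs of Main Results

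Let $\ell_{kl}(e)\triangleq\log(p_k(e)/p_l(e))$. Then
$$D_l(\mu)-D_k(\mu)=\langle\mu,\ell_{kl}\rangle.\tag{10}$$
Thus (3) stops as soon as $\Delta(T_n)\ge b+K$, and the ML decision minimizes $D_k(T_n)$. We use the following properties.

- **(P1)** The functions $D_i,D_{(2)},\Delta,C_{ij},C_i$ are nonnegative, continuous, and positively homogeneous. Both $D_i$ and $C_{ij}$ are convex, $\Delta$ and $C_i$ are Lipschitz, and $C_i$ is nondecreasing in each coordinate.
- **(P2)** A bounded change of $\mu$ changes $D_i(\mu)$ and $D_{(2)}(\mu)$ by $O(\log(|\mu|+2))$. This follows from the same property of $t\mapsto t\log t$.
- **(P3)** $D_{(2)}(\mu)\ge\beta|\mu|$, where $\beta\triangleq\min_{k\ne l,x,u}-\log\sum_y\sqrt{p_k^u(y|x)p_l^u(y|x)}>0$. Indeed, (1) gives $(D_k(\mu)+D_l(\mu))/2\ge\beta|\mu|$ for $k\ne l$.

Call the vector of edge counts of a walk a *count vector*. There are at most $(n+1)^{|\mathcal E|}$ count vectors $m$ with $|m|\le n$. The next three lemmas are proved in the appendices.

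*Lemma 1:* Every count vector is within distance $\kappa$ of $\mathcal F$, and every element of $\mathcal F$ is within distance $\kappa$ of a count vector.

*Lemma 2:* Let $m$ be a count vector and $n=|m|$.

(a) For any test, let $\mathcal A\subseteq\{T_n=m\}$ be determined by $(u^n,y^n)$ and the private randomness. There is $\omega\in[0,1]$ such that $\mathbb P_l(\mathcal A)=\omega e^{-D_l(m)}$ for all $l$.

(b) Under the urn policy run without stopping, $\mathbb P_i\{T_n=m\}\ge(n+2)^{-\kappa}e^{-D_i(m)}$.

Given Bob's history up to $\tau$, Eve's observations are independent with laws $q_i^{u_t}$. Her conditional error probability is therefore a function $\varepsilon_i(T_\tau)$ of the counts.

*Lemma 3:* For every count vector $m\ne0$,
$$(|m|+2)^{-\kappa}e^{-C_i(m)}\le\varepsilon_i(m)\le(M-1)e^{-C_i(m)}.$$

### A. Proof of Theorem 1

Let $g$ be the infimum in (5). Fix an action and a recurrent class that it can reach from $y_0$. The stationary edge frequencies of that class under $p_i$ form a nonzero $\mu\in\mathcal F$ with $D_i(\mu)=0$. By (P3), $\Delta(\mu)>0$, so $g<\infty$. On the closed set $\{\mu\in\mathcal F:\Delta(\mu)=1\}$ we have $D_i(\mu)\ge\beta|\mu|-1$, so the infimum is attained.

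*Converse.* Fix a policy. If $\tau>n$, then $\langle T_n,\ell_{il}\rangle<b+K$ for some $l\ne i$. Successive conditioning gives $\mathbb E_ie^{-\langle T_n,\ell_{il}\rangle/2}\le e^{-\beta n}$, so
$$\mathbb P_i\{\tau>n\}\le(M-1)e^{(b+K)/2-\beta n}.\tag{11}$$
For $n_0=\lceil(g+1)b/\beta\rceil$, this is $O(e^{-gb})$.

Now let $m$ be a possible value of $T_\tau$ with $|m|\le n_0$. The inequality $D_i+C_i\ge g\Delta$ holds on $\mathcal F$, and $\Delta(m)\ge b+K$. Lemma 1, (P1), and (P2) give
$$D_i(m)+C_i(m)\ge gb-O(\log b).$$
By Lemmas 2(a) and 3, $\mathbb P_i\{T_\tau=m\}\varepsilon_i(m)\le b^\kappa e^{-gb}$. Summing over the polynomially many such $m$ and adding $\mathbb P_i\{\tau>n_0\}$ proves the converse.

*Achievability.* Take a minimizer $\mu$ with $\Delta(\mu)=1$. For a constant $A$, Lemma 1 gives a count vector $m$ within distance $\kappa$ of $(b+A)\mu$. If $A$ is large enough, $\Delta(m)\ge b+K$. Moreover, $n=|m|=O(b)$ and $D_i(m)+C_i(m)\le gb+O(\log b)$.

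Continue the urn policy beyond $\tau$. On $\{T_n=m\}$ we have $\tau\le n$ and $T_\tau\le m$ coordinatewise, so $C_i(T_\tau)\le C_i(m)$. Lemmas 2(b) and 3 yield
$$\mathbb P_i\{\hat\theta\ne i\}=\mathbb E_i\,\varepsilon_i(T_\tau)\ge\mathbb P_i\{T_n=m\}(n+2)^{-\kappa}e^{-C_i(m)}\ge b^{-\kappa}e^{-gb}.\qquad∎$$

### B. Proofs of Corollaries 1 and 2

For Corollary 1, follow the urn policy with probability $b^{-2}$ and the given policy otherwise. The conditional law of this initial choice given the history does not depend on the hypothesis, so the mixture is a control policy. Eve's error probability is at least $b^{-2-\kappa}\bar R^{\gamma_i}$. By (11), the urn policy has expected stopping time $O(b)$, so it contributes $O(1/b)$. ∎

For the first claim of Corollary 2, take a minimizer in (5) with $|\mu|=1$. Set $\bar q(x,u)=\mu(x,u)$ and $\xi=\sum_e|\mu(e)-\bar q(x,u)p_i(e)|$. By the definition of $d$,
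$$|\langle\mu,\ell_{il}\rangle-\tilde D_l|\le d\xi\quad\text{for all }l\ne i.$$
If $D_i(\mu)=D_{(1)}(\mu)$, then $\Delta(\mu)=\min_{l\ne i}\langle\mu,\ell_{il}\rangle\le\tilde D+d\xi$. Otherwise some $k\ne i$ attains $D_{(1)}(\mu)$, and $\Delta(\mu)\le-\langle\mu,\ell_{ik}\rangle\le d\xi$. In both cases
$$\tilde C=\gamma_i\Delta(\mu)-D_i(\mu)\le\gamma_i\tilde D+\gamma_id\xi-D_i(\mu)<\gamma_i\tilde D+\tfrac12\gamma_i^2d^2.$$
The last step is immediate if $\xi=0$. If $\xi>0$, it follows from Pinsker's inequality $D_i(\mu)>\xi^2/2$, which is strict for distinct distributions. Solving the quadratic inequality gives $\gamma_i>\underline\gamma_i$.

Now let $\Theta=\{i,j\}$. We first observe:

(∗) If $\mu\in\mathcal F\setminus\{0\}$ and $D_i(\mu)=0$, there is $\nu\in\mathcal F\setminus\{0\}$ with $D_j(\nu)=0$ and $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$. The same holds with $i$ and $j$ exchanged.

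To see this, use the stationary policy $\mu(x,u)/\mu(x)$. The set $\{x:\mu(x)>0\}$ is closed under $p_i$, hence under $p_j$ by (A1). Take for $\nu$ any stationary edge frequencies under $p_j$ on this set.

Let $\mu$ and $\nu$ be as in (∗). Since $\gamma_i>0$, we have $C_i(\mu)>0$. For small $\epsilon>0$, the vector $\mu_\epsilon=\mu-\epsilon\nu$ lies in $\mathcal F$ and satisfies
$$C_i(\mu_\epsilon)\le C_i(\mu),\qquad\Delta(\mu_\epsilon)=\Delta(\mu)+\epsilon D_i(\nu),\qquad D_i(\mu_\epsilon)=O(\epsilon^2).$$
The second relation is (10). The third holds because $\epsilon\mapsto D_i(\mu_\epsilon)$ is smooth and nonnegative on both sides of $0$ and vanishes there. By (P3), $D_i(\nu)>0$. Hence no $\mu$ with $D_i(\mu)=0$ minimizes (5).

For the $\mu$ that attains $\overline\gamma_i$, we conclude that $\gamma_i<C_i(\mu)/\Delta(\mu)\le\overline\gamma_i$. ∎

### C. Proof of Theorem 2

*Part (a).* By (10), $\gamma_i=\min_{j\ne i,k}v_{jk}$, where
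$$v_{jk}=\inf\{D_i(\mu)+C_{ij}(\mu):\ \mu\text{ balanced},\ \langle\mu,\ell_{kl}\rangle\ge1\text{ for all }l\ne k\}.$$
The function $D_i(\mu)+\sum_u\mu_U(u)c_{ij}^u(s)$ is continuous, convex in $\mu$, and concave in $s\in[0,1]$. Sion's minimax theorem [16] lets us move the maximum over $s$ outside the infimum.

For fixed $s$, we have a convex program on $\mathbb R_+^{\mathcal E}$ with affine constraints and finite value. It has a strictly positive feasible point, namely a large multiple of the stationary edge frequencies under $p_k$ with uniform actions. Strong duality therefore holds and the multipliers are attained [17, Th. 28.2]. With multipliers $\lambda_l$ for the inequalities and $\log h(x)$ for the balance equations, the Lagrangian is
$$|\lambda|+\sum_e\mu(e)\log\frac{\mu(e)}{\mu(x,u)w(e)}.$$
By (1), its infimum over $\mu\ge0$ is $|\lambda|$ if the constraints in (6) hold, and $-\infty$ otherwise. This proves (6).

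*Part (b), upper bound.* Fix $j\ne i$ and $k$, and take an optimal $(s,\lambda,h)$. We may assume $0<s<1$, because $c_{ij}^u(1/2)\ge0=c_{ij}^u(0)=c_{ij}^u(1)$. Under any policy, $\prod_{t\le n}w(e_t)/p_i(e_t)$ is a nonnegative $\mathbb P_i$-supermartingale, where $e_t=(y_{t-1},u_t,y_t)$. On $\{\delta=k\}$, every $\langle T_\tau,\ell_{kl}\rangle$ with $l\ne k$ is at least $b+K$. Optional stopping gives
$$\mathbb E_i\big[e^{-\sum_{t\le\tau}c_{ij}^{u_t}(s)}\mathbf 1\{\delta=k\}\big]=O(e^{-bv_{jk}}).\tag{12}$$

Define
$$W^u(z)=e^{c_{ij}^u(s)}q_i^u(z)^{1-s}q_j^u(z)^s,\qquad\Lambda=\sum_{t\le\tau}\log\frac{q_j^{u_t}(z_t)}{q_i^{u_t}(z_t)}.\tag{13}$$
Given Bob's history, the probability that $\Lambda\ge0$ equals
$$e^{-\sum_{t\le\tau}c_{ij}^{u_t}(s)}\,\mathbb E_W\big[e^{-s\Lambda}\mathbf 1\{\Lambda\ge0\}\big].\tag{14}$$
Under $W$, the terms of $\Lambda$ are independent and bounded. Their variances are bounded below because $q_i^u\ne q_j^u$. By the Berry–Esseen theorem [18, Sec. XVI.5], the distribution function of $\Lambda$ is uniformly within $O(\tau^{-1/2})$ of the Gaussian one with the same mean and variance.

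Since $\Delta$ is Lipschitz, $\tau\ge b/\kappa$. Every unit interval thus has probability $O(b^{-1/2})$, and so the expectation in (14) is $O(b^{-1/2})$. An error requires $\Lambda\ge0$ for some $j\ne i$. Combining (12) and (14) and summing over $(j,k)$ gives the upper bound.

*Part (b), lower bound.* Scale the given minimizer so that $\Delta(\mu)=1$. Let $k$, $l$, and $j$ attain $D_{(1)}(\mu)$, $D_{(2)}(\mu)$, and $C_i(\mu)$, respectively. Then $v_{jk}=\gamma_i$. For an optimal $(s,\lambda,h)$ with $0<s<1$,
$$\gamma_i\ge D_i(\mu)+\sum_u\mu_U(u)c_{ij}^u(s)=\sum_{l'\ne k}\lambda_{l'}\langle\mu,\ell_{kl'}\rangle+\sum_e\mu(e)\log\frac{\mu(e)}{\mu(x,u)w(e)}\ge|\lambda|=\gamma_i.$$
Equality throughout has three consequences.

1. The point $s$ maximizes $\sum_u\mu_U(u)c_{ij}^u(\cdot)$, so $\sum_u\mu_U(u)\mathbb E_{W^u}\log(q_j^u/q_i^u)=0$.
2. We have $\lambda_l=\gamma_i$ and all other multipliers vanish, since $\langle\mu,\ell_{kl'}\rangle>1$ for $l'\notin\{k,l\}$.
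3. We have $w(e)=\mu(e)/\mu(x,u)$ whenever $\mu(x,u)>0$.

Since $w$ is positive on all triples and $\mu$ is balanced, every vertex has $\mu(x)>0$. Use the stationary policy $\mu(x,u)/\mu(x)$. Let $\mathbb Q$ be the law under which Bob's kernel is $w$ and Eve's is $W$. On the stopped histories,
$$\frac{d\mathbb P_i}{d\mathbb Q}=\frac{h(y_0)}{h(y_\tau)}\exp\big(-\gamma_i\langle T_\tau,\ell_{kl}\rangle-s\Lambda\big).\tag{15}$$

Under $\mathbb Q$, the edges form an irreducible Markov chain on $\operatorname{supp}\mu$ with stationary law $\mu/|\mu|$. Solving the Poisson equation writes $T_n-n\mu/|\mu|$ as a martingale with bounded increments plus a bounded term. By Doob's inequality, with probability at least $1/2$ its norm is at most $\kappa\sqrt b$ for all $n\le2b|\mu|$.

On this event, $\Delta(T_n)=n/|\mu|+O(\sqrt b)$ for these $n$, so $T_\tau=b\mu+O(\sqrt b)$. For large $b$, the indices $k$ and $l$ are then still first and second at time $\tau$. Hence $\langle T_\tau,\ell_{kl}\rangle=\Delta(T_\tau)\le b+O(1)$. By consequence 1, the conditional mean of $\Lambda$ is $O(\sqrt b)$, and its conditional variance is of order $b$.

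The Berry–Esseen theorem now gives $0<\Lambda\le L$ with conditional probability at least $b^{-1/2}$, for a large enough constant $L$ and all large $b$. On these outcomes Eve errs, and (15) is at least $e^{-\gamma_ib}/\kappa$. This proves the lower bound. ∎

### D. Proof of Theorem 3

Let $g$ be the right-hand side of (7). The inner minimum is attained by (P1) and (P3).

*Converse.* Fix an admissible test, a count vector $m$, and $k\in\Theta$. By Lemma 2(a), $\mathbb P_l\{T_\tau=m,\delta=k\}=\omega e^{-D_l(m)}$ for all $l$, with $\omega\le1$. Some $l\ne k$ has $D_l(m)\le D_{(2)}(m)$, so (2) forces $\omega\le\pi_{\min}^{-1}e^{D_{(2)}(m)-b}$. Summing over $k$ gives
$$\mathbb P_i\{T_\tau=m\}\le\frac M{\pi_{\min}}\exp\big(-D_i(m)-[b-D_{(2)}(m)]^+\big).\tag{16}$$
By Lemma 1, (P1), and (P2), $D_i(m)+C_i(m)\ge gD_{(2)}(m)-O(\log(|m|+2))$. Using $g\le1$ and (P3), we obtain
$$D_i(m)+C_i(m)+[b-D_{(2)}(m)]^+\ge g\max\{b,\beta|m|\}-O(\log(|m|+2)).$$
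If $g=0$, there is nothing to prove. Otherwise Lemma 3 bounds Eve's error probability by
$$\sum_{n\ge1}(n+2)^\kappa e^{-g\max\{b,\beta n\}}\le b^{O(1)}e^{-gb}.\tag{17}$$

*Achievability.* Use the urn policy and the ML decision. With probability $\bar R/3$, stop at time 1. Otherwise stop at the first $n$ with
$$D_{(2)}(T_n)\ge b+(|\mathcal E|+2)\log(n+1).\tag{18}$$
By (P3), $\tau=O(b)$. If the test stops by (18) and $\delta\ne l$, then $D_l(T_\tau)\ge D_{(2)}(T_\tau)$. Lemma 2(a) therefore gives
$$\mathbb P_l\{\delta\ne l\}\le\frac{\bar R}3+\bar R\sum_{n\ge1}(n+1)^{-2}<\bar R,$$
so the test is admissible.

By Lemma 3, stopping at time 1 contributes at least $\bar R/\kappa$ to Eve's error probability. Next take a minimizer in (7) with $D_{(2)}(\mu)=1$, and a count vector $m$ within distance $\kappa$ of $(b+A\log b)\mu$. By (P2), $m$ satisfies (18) with $n=|m|$ for a large enough constant $A$ and all large $b$. The achievability argument of Theorem 1 shows that Eve errs with probability at least $b^{-\kappa}e^{-b(D_i(\mu)+C_i(\mu))}$. Together, these two bounds prove (7).

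*Strictness.* Let $\Theta=\{i,j\}$ and $\gamma_i>0$. We may assume $\gamma_i\le1$. Let $\mu$ minimize (5). The proof of Corollary 2 shows that $D_i(\mu)>0$.

Suppose $D_j(\mu)=0$. Then $\gamma_i=1+C_i(\mu)/D_i(\mu)$, so $C_i(\mu)=0$. By (∗), there is $\nu\in\mathcal F\setminus\{0\}$ with $D_i(\nu)=0$ and $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$. By (P1), $C_i(\nu)=0$, which contradicts $\gamma_i>0$.

Thus $D_{(1)}(\mu)>0$, so $D_{(2)}(\mu)>\Delta(\mu)$ and $\gamma_i^\star<\gamma_i$. ∎

### E. Proof of Theorem 4

Writing $\mu(u,y)=N(u)V(y|u)$, with $V$ ranging over a compact set, shows that $J_i$ is continuous. If $|N|\ge1/\beta$, the choice $V=p_i$ and (P3) give $J_i(N)=0$ for all $i$, so $G_{ij}(N)=C_{ij}(N)$. By homogeneity of $C_{ij}$, the right-hand side $g$ of (8) is attained, and
$$G_{ij}(N)\ge g\max\{1,\beta|N|\}.\tag{19}$$

Let $o$ range over Eve's possible views $(\tau,u^\tau,z^\tau)$, and put $S_{ij}=\sum_o\min\{\mathbb P_i(o),\mathbb P_j(o)\}$. Then
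$$\pi_{\min}\max_{i\ne j}S_{ij}\le P_{\rm MAP}\le\sum_{i\ne j}S_{ij}.$$

*Converse.* Let $\rho_i(N)$ be the probability under $i$ that the test stops with action counts $N$. By (16) and homogeneity,
$$\rho_i(N)\le(|N|+2)^\kappa e^{-bJ_i(N/b)}.$$
Bound each minimum in $S_{ij}$ by $\mathbb P_i(o)^{1-s}\mathbb P_j(o)^s$. Sum over $z^\tau$, and apply Hölder's inequality to the sum over action sequences with counts $N$. These views contribute at most
$$\rho_i(N)^{1-s}\rho_j(N)^s\,e^{-\sum_uN(u)c_{ij}^u(s)}.$$
Choosing the best $s$ for each $N$ makes this at most $(|N|+2)^\kappa e^{-bG_{ij}(N/b)}$. If $g>0$, then (19) and (17) give $P_{\rm MAP}\le b^{O(1)}e^{-gb}$. If $g=0$, the bound is trivial.

*Achievability.* Let $(i,j,N^*)$ attain (8). Put $N(u)=\lfloor bN^*(u)\rfloor+1$ and $n=|N|$, and play a fixed action sequence $u^n$ with counts $N$. At time $n$, stop and decide by ML with probability
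$$\tfrac12(n+1)^{-|\mathcal E|}e^{-[b-D_{(2)}(T_n)]^+}.$$
Otherwise discard the data and run the test of Theorem 3 with risk $\bar R/2$. An error at time $n$ under hypothesis $l$ requires $D_l(T_n)\ge D_{(2)}(T_n)$, so by Lemma 2(a) it has probability at most $\bar R/2$. The test is therefore admissible.

For $l\in\{i,j\}$, multiply a minimizer in $J_l(N^*)$ by $b$ and round it, with bounded change, to an integer vector with action counts $N$. The type bound and (P2) give
$$\mathbb P_l\{\tau=n\}\ge b^{-\kappa}e^{-bJ_l(N^*)}.\tag{20}$$

By (1), $c_{ij}^u(s)=\min_V\{(1-s)D(V\|q_i^u)+sD(V\|q_j^u)\}$, where $V$ ranges over distributions on the common support. The minimax theorem applied to $G_{ij}(N^*)$ yields distributions $V^u$ with
$$J_l(N^*)+\sum_uN^*(u)D(V^u\|q_l^u)\le g,\qquad l\in\{i,j\}.\tag{21}$$
Round $N(u)V^u$ to integer counts on the same support with total $N(u)$. Consider the views $(n,u^n,z^n)$ in which $z^n$ has these counts.

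Since $u^n$ is fixed, $z^n$ is independent of $\{\tau=n\}$. By (20), (21), the type bound, and the estimate behind (P2), these views have total probability at least $b^{-\kappa}e^{-gb}$ under both $i$ and $j$. Under each hypothesis they are equiprobable. Hence $S_{ij}\ge b^{-\kappa}e^{-gb}$. ∎

## IV. Conclusion

Under (A1) and (A2), the exponent ratio of [1] is set by a balance between the rarity of a run, its length, and the evidence it leaves to the eavesdropper. The same balance gives the optimum over all stopping rules and, for memoryless observations, the optimum over all tests against an informed eavesdropper. We have not determined the ratio for an informed eavesdropper with Markovian observations, where the actions can reveal Bob's state. The exact polynomial factor also remains open outside the conditions of Theorem 2(b).

## Appendix A
## Proof of Lemma 1

The edges of a walk contain a simple path, possibly empty, from $y_0$ to the endpoint of the walk. Subtracting this path from the count vector leaves an element of $\mathcal F$ at distance at most $|\mathcal Y|$.

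Conversely, for each of the finitely many supports of elements of $\mathcal F$, fix one walk that covers it. Any $\mu\in\mathcal F$ is a nonnegative combination of at most $|\mathcal E|$ simple cycles in its support. To see this, repeatedly subtract the largest possible multiple of a cycle; each step removes an edge from the support.

Round the coefficients down, and insert that many copies of each cycle into the fixed walk at a visit to one of the cycle's vertices. The count vector of the new walk differs from $\mu$ by at most $|\mathcal E||\mathcal Y|$ plus the length of the fixed walk. ∎

## Appendix B
## Proof of Lemma 2

Let $V(y|x,u)=m(x,u,y)/m(x,u)$, chosen arbitrarily when $m(x,u)=0$. Along any walk with count vector $m$, the product of the $p_l(e_t)$ equals $e^{-D_l(m)}$ times the corresponding product for $V$. Part (a) follows, with $\omega$ the probability of $\mathcal A$ when Bob's kernel is $V$.

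For (b), we count walks by the last-exit argument of [11]. Fix a walk with count vector $m$ and endpoint $v$. At each vertex, list its outgoing edges in order of use. Permute each list arbitrarily while keeping its last entry in place. Then walk from $y_0$, always taking the next entry of the current list, until that list is exhausted.

By degree counting, the new walk ends at $v$, so the unused edges are balanced. Suppose that some list is not exhausted. Among such vertices, let $x$ be the one whose last exit in the original walk is latest. This last edge is unused. By balance, its head $x'$ also has an unexhausted list, so $x'\ne v$. The original walk therefore leaves $x'$ after its last exit from $x$, which contradicts the choice of $x$.

Every arrangement of the lists thus gives a walk with count vector $m$, and different arrangements give different walks. Their number is at least
$$\prod_{x:\,m(x)>0}\frac{(m(x)-1)!}{\prod_{u,y}m(x,u,y)!}.$$
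Along each of them, the action probabilities of the urn policy multiply to
$$\prod_{x:\,m(x)>0}\frac{(|\mathcal U|-1)!\,\prod_um(x,u)!}{(m(x)+|\mathcal U|-1)!}.$$
Consequently,
$$\mathbb P_i\{T_n=m\}\ge(n+|\mathcal U|)^{-|\mathcal U||\mathcal Y|}\prod_{x,u}\Big[m(x,u)!\prod_y\frac{p_i^u(y|x)^{m(x,u,y)}}{m(x,u,y)!}\Big].$$
Each bracket is the probability of a type, and the type bound completes the proof. ∎

## Appendix C
## Proof of Lemma 3

An error requires $\Lambda\ge0$ for some $j\ne i$, with $\Lambda$ as in (13). The Chernoff bound and a union bound give the upper estimate.

For the lower estimate, put $N=m_U$ and let $j$ attain $C_i(N)$. By (A2), the smooth concave function $s\mapsto\sum_uN(u)c_{ij}^u(s)$ vanishes at $0$ and $1$. It therefore has a maximizer $s\in(0,1)$, where its derivative is zero. With $W^u$ as in (13), this gives
$$\sum_{u,z}N(u)W^u(z)\log\frac{q_j^u(z)}{q_i^u(z)}=0,\qquad\sum_uN(u)D(W^u\|q_i^u)=C_i(N).$$

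For each $u$, round the numbers $N(u)W^u(z)$ down, and give the remainder to a letter of the support that maximizes $q_j^u(z)/q_i^u(z)$. The resulting integer counts have $\Lambda\ge0$. As in (P2), the total divergence changes by $O(\log(|m|+2))$.

By the type bound, these counts occur with probability at least $(|m|+2)^{-\kappa}e^{-C_i(N)}$. When they occur, Eve errs with probability at least $1/2$. ∎
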